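\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Common row selections for Grassmann interpolation:\\ curves, data sets, and conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation of $p$-dimensional subspaces in maximum volume coordinates needs one set of rows that is well-conditioned for all subspaces involved. Jensen and Zimmermann asked how to extend the search for such rows from one matrix to many. In general $p$ rows do not suffice, and we determine how many more are needed.

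Our main result is that every curve of length $L$ in the real or complex Grassmannian $\Gr(n,p)$ admits one set of at most $p+CL^2$ rows on which all of its points have condition number at most $Cn^4$. The constant $C$ is absolute, so the bound on the number of extra rows does not depend on $n$, on $p$, or on the number of samples. The order $L^2$ is optimal.

We also treat scattered data and analytic families in several parameters. For two subspaces with orthonormal bases $U,V$ and $k$ extra rows, the product of the two condition numbers can be made at most $11pn^3|\det U^*V|^{-1/(k+1)}$. The exponent is sharp, and over $\C$ it remains sharp when all principal angles are arbitrarily small.
\end{abstract}

\noindent\textbf{MSC Classification:} 15A45, 15B10, 65D05, 65F35, 53C30

\section{Introduction}

Parametric model reduction produces families of $p$-dimensional subspaces of $\R^n$, and one wants to interpolate between computed members of the family. Jensen and Zimmermann \cite{JZ} do so in the following coordinates. Given an orthonormal basis $U$ of a subspace $\cU$ and a set $S$ of $p$ rows, one forms $UU_S^{-1}$, where $U_S$ is the corresponding sub-block. The conditioning of this step is governed by
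\[
\kappa_S(\cU)=\sup_{0\ne u\in\cU}\frac{|u|}{|u_S|}\in[1,\infty],
\]
which is $\|U_S^{-1}\|_2$. A sub-block of maximum volume gives $\kappa_S(\cU)\le\sqrt{1+p(n-p)}$, see \cite{GTZ}. The definition of $\kappa_S$ makes sense for any number of rows, and the same quantity controls the error of discrete empirical interpolation and of its oversampled variants \cite{CS,PDG}.

For interpolation, one set $S$ must serve all samples. The authors of \cite{JZ} expect that related subspaces have their important rows in similar places, and they leave open how to generalize the sub-block search to several matrices.

Square sub-blocks cannot always work, as the two coordinate axes in $\R^2$ show. The question is therefore how many extra rows are needed. Combining the maximum volume rows of $m$ samples can cost $mp$ rows. Selecting rows for their joint span costs $2p$ rows already for a generic pair, however close, if $n\ge2p$. We show that the true cost is additive and is controlled by the Riemannian geometry of the data.

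\paragraph{Original contribution}
The main result is Theorem~\ref{thm:curve}. For every curve $f$ of finite length $L$ in $\Gr(n,p)$, there is a set $S$ with
\[
|S|\le p+CL^2,\qquad \sup_t\kappa_S(f(t))\le Cn^{3/2}p^{5/2}.
\]
No further smoothness is assumed, and the curve need not lie in one chart. The order $L^2$ cannot be improved. Thus the expectation of \cite{JZ} holds in a strong form: along a curve of bounded length, a bounded number of extra rows suffices in all dimensions.

The proof selects one row at a time and passes to the subspaces of vectors that vanish on this row. This can make the curve longer. We damp a suitable set of rows before each selection, and the damping cancels the average gain in energy to first order. The remaining errors are summable, so the dimension can be brought down to order $L^2$ while the length stays of order $L$.

Three further results cover other kinds of data. For pairs, Theorem~\ref{thm:pair} gives the exact exponent in the trade-off between extra rows and conditioning. For scattered data, Theorem~\ref{thm:multi}(a) bounds the number of extra rows by the sum of the squared chordal distances to any center, with a constant arbitrarily close to the optimal value $1$. For families in $s$ parameters that extend holomorphically to a polydisc, Theorem~\ref{thm:multi}(b) gives an additive bound with $s-1$ logarithmic factors, which is again of optimal order.

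\paragraph{State of the art and related work}
We know of three lines of work on selections that serve several matrices.
\begin{enumerate}
\item Algorithm 2 of \cite{JZ} takes the best of the maximum volume selections of the individual samples. Niu et al.\ \cite{Niu} use a single such chart for high-order interpolation. The example of the two axes shows that this can fail.
\item For parameter-dependent low-rank approximation, Kressner and Lam \cite{KL} use one dense random sketch for all parameter values. Park and Nakatsukasa \cite{PN} reuse row and column indices and update them adaptively.
\item Spectral sparsification \cite{BSS,CNW} is the closest theoretical tool. It yields $C(p+L^2)$ rows for a curve, see Lemma~\ref{lem:end}, and we use it in the last step of our proof. Simultaneous restricted invertibility \cite{RS} treats several matrices, but it selects only a fraction of the dimension.
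\end{enumerate}
To our knowledge, no earlier work bounds the excess over $p$ by the length of the curve alone.

Our selection step is based on the sequential sampling of determinantal measures \cite{HKPV}, which was used for empirical interpolation in \cite{CK}. The damping was suggested by the monotonicity of quantum Fisher information under measurements \cite{BC}. Other borrowed ideas are credited where they occur.

\paragraph{Organisation of the paper}
Section~\ref{sec:back} collects the background. Section~\ref{sec:main} introduces coordinates with extra rows and proves the upper bounds. Section~\ref{sec:ex} gives the matching examples, and Section~\ref{sec:sum} concludes. Two determinant inequalities are proved in the appendix.

\paragraph{Notation}
Throughout, $\F$ is $\R$ or $\C$ and $1\le p<n$. The letter $C$ denotes absolute constants unless a dependence is stated.

\medskip
\begin{tabular}{@{}ll@{}}
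Symbol & meaning\\ \hline
$\Gr(n,p)$ & the $p$-dimensional subspaces of $\F^n$\\
$|u|$, $\|X\|_2$, $\|X\|_F$ & Euclidean, spectral and Frobenius norm\\
$u_S$, $U_S$ & restriction to the rows in $S$\\
$X^*$, $X^+$ & adjoint and pseudoinverse\\
$d(u,\cN)$ & Euclidean distance from a vector to a subspace\\
$\dist(\cU,\cV)$ & Riemannian distance $(\sum_j\theta_j^2)^{1/2}$, with principal angles $\theta_j$\\
$\lambda(\cU,\cV)$ & squared chordal distance $\sum_j\sin^2\theta_j$
\end{tabular}

\section{Background}\label{sec:back}

\subsection{Curves on the Grassmann manifold}
See \cite{BZA} for the geometry used here. Let $\cV:[0,1]\to\Gr(n,q)$ be a Lipschitz curve with orthogonal projectors $P(t)$. Its velocity $T=(I-P)\dot PP$ exists for almost every $t$. It is characterized by $T=(I-P)TP$ and
\begin{equation}\label{eq:vel}
Tv=(I-P)\dot v\qquad\text{for all differentiable }v(t)\in\cV(t).
\end{equation}
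In the canonical metric, the length of the curve is $\int_0^1\|T\|_F\,dt$ and its \emph{energy} is $E=\int_0^1\|T\|_F^2\,dt$. A curve of finite length $L$ can be parameterized with constant speed, and then $E=L^2$. A \emph{horizontal lift} is a Lipschitz curve of orthonormal bases $V(t)$ with $\dot V=TV$. It is obtained by solving this linear differential equation.

\subsection{Row selections}
The first lemma is the classical maximum volume estimate \cite{GTZ}.

\begin{lemma}\label{lem:mv}
For every subspace $\cN\subset\F^n$ of dimension $k$, there is a set $J$ of $k$ rows with
\[
|u|\le n\bigl(|u_J|+d(u,\cN)\bigr)\qquad\text{for all }u\in\F^n.
\]
\end{lemma}
\begin{proof}
Assume $0<k<n$. Take a basis $W$ of $\cN$ and let $J$ maximize $|\det W_J|$. By Cramer's rule, the entries of $B=W_{J^c}W_J^{-1}$ have modulus at most $1$. Let $\Pi u=WW_J^{-1}u_J$. The nonzero blocks of $\Pi$ and $I-\Pi$ are $\binom IB$ and $(-B\ \ I)$, so both maps have norm at most $\sqrt{1+k(n-k)}\le n$. Finally, $I-\Pi$ vanishes on $\cN$.
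\end{proof}

Let $U$ be an orthonormal basis of $\cU$ and let $|S|=p$. We call the singular values $c_1\le\dots\le c_p$ of $U_S$ the \emph{cosines} of $(\cU,S)$. Let $\cN_i$ be the image under $U$ of the span of the first $i$ right singular vectors. Put $c_i=1$ and $\cN_i=\cU$ for $i>p$. Then
\begin{equation}\label{eq:near}
c_{i+1}\,d(u,\cN_i)\le|u_S|\qquad\text{for all }u\in\cU.
\end{equation}

We also use the stable rank version of spectral sparsification.

\begin{lemma}[Cohen, Nelson and Woodruff \cite{CNW}]\label{lem:cnw}
Let $A$ be a real matrix with $\|A\|_2\le1$ and $\|A\|_F^2\le k$, where $k\ge1$, and let $0<\eps<1$. There is a diagonal matrix $Z$ with at most $Ck/\eps^2$ nonzero entries such that $\|(ZA)^T(ZA)-A^TA\|_2\le\eps$.
\end{lemma}

\section{Common row selections for interpolation on the Grassmann manifold}\label{sec:main}

\subsection{Coordinates with extra rows}
If $\kappa_S(\cU)<\infty$, define $\Psi_S(\cU)=UU_S^+\in\F^{n\times|S|}$. This matrix does not depend on the basis $U$ and is a smooth function of $\cU$. For $|S|=p$, its rows outside $S$ are the coordinates of \cite{JZ}. To return to the manifold, let $\varphi(X)$ be the span of $p$ dominant left singular vectors of $X$.

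\begin{lemma}\label{lem:coord}
If $\kappa_S(\cU),\kappa_S(\cV)\le\kappa$ and $X\in\F^{n\times|S|}$, then
\[
\|\Psi_S(\cU)-\Psi_S(\cV)\|_F\le3\kappa^2\dist(\cU,\cV),\qquad
\dist(\varphi(X),\cU)\le\pi\|X-\Psi_S(\cU)\|_F.
\]
\end{lemma}
\begin{proof}
Bases of principal vectors satisfy $\|U-V\|_F\le\dist(\cU,\cV)$. The first bound follows from the standard identity
\[
B^+-A^+=B^+(A-B)A^++(B^*B)^{-1}(B-A)^*(I-AA^+)
\]
with $A=U_S$ and $B=V_S$. For the second, let $P$ project onto $\varphi(X)$. Since $U=\Psi_S(\cU)U_S$,
\[
\|(I-P)U\|_F\le\|(I-P)\Psi_S(\cU)\|_F\le\|(I-P)X\|_F+\|X-\Psi_S(\cU)\|_F.
\]
By the Eckart--Young theorem, the right side is at most $2\|X-\Psi_S(\cU)\|_F$. Now use $\theta\le\frac\pi2\sin\theta$.
\end{proof}

Hence, if $\kappa_S$ is bounded along a function $f$, one may apply any Euclidean scheme to $\Psi_S\circ f$, and its order of convergence carries over to the manifold. The price of extra rows is an eigenvalue problem of size $|S|$ in the evaluation of $\varphi$.

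\subsection{Damping and selecting rows}
Let $\cV$ be a Lipschitz curve with projector $P$ and velocity $T$. We compute the effect of two operations on its speed, at a time where $T$ exists. For a set $G$ of rows, let $P_G$ be the coordinate projector and put
\[
b(T)=\|P_GT\|_F^2-\|TP_G\|_F^2=\sum_{j\in G}\bigl(|e_j^*T|^2-|Te_j|^2\bigr).
\]

\begin{lemma}[Damping]\label{lem:damp}
Let $Q_r=\exp(-rP_G/2)$ and let $T_r$ be the velocity of the curve $Q_r\cV$. For $0\le h\le2$,
\[
\|T_h\|_F\le e^h\|T\|_F,\qquad \|T_h\|_F^2+h\,b(T_h)\le(1+Ch^2)\|T\|_F^2.
\]
\end{lemma}
\begin{proof}
Let $P_r$ project onto $Q_r\cV$. By \eqref{eq:vel}, $T_r=(I-P_r)Q_rTQ_r^{-1}P_r$. Write $H=-P_G/2$ and denote derivatives in $r$ by a prime. At $r=0$ we have $P_r'=(I-P)HP+PH(I-P)$, and the product rule gives
\[
T_r'=(I-2P_r)HT_r+T_rH(I-2P_r).
\]
Since $Q_{r+r'}=Q_rQ_{r'}$, this formula holds for all $r$. The matrix $I-2P_r$ is unitary, so $\|T_r'\|_F\le\|T_r\|_F$. This proves the first claim and also $|b(T_r)'|\le4\|T_r\|_F^2$.

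We have $(I-2P_r)T_r=T_r$ and $T_r(I-2P_r)=-T_r$. Therefore
\[
\bigl(\|T_r\|_F^2\bigr)'=2\tr(T_r^*HT_r)-2\tr(T_rHT_r^*)=-b(T_r).
\]
So the derivative of $\|T_r\|_F^2+r\,b(T_r)$ equals $r\,b(T_r)'$, which is at most $4e^4r\|T\|_F^2$. Integrate over $[0,h]$.
\end{proof}

\begin{lemma}[Selecting]\label{lem:select}
Suppose that $\ell_j(t)=|P(t)e_j|^2$ is positive for all $t$. Then $\cV\cap e_j^\perp$ is a Lipschitz curve of subspaces of one dimension less, and its velocity $T^{(j)}$ satisfies
\[
\|T^{(j)}\|_F^2\le\|T\|_F^2+\frac{|e_j^*T|^2-|Te_j|^2}{\ell_j}.
\]
\end{lemma}
\begin{proof}
The new projector is $P-xx^*$ with $x=Pe_j/\sqrt{\ell_j}$, so it is Lipschitz. Let $v(t)\in\cV(t)\cap e_j^\perp$. By \eqref{eq:vel}, the component of $\dot v$ orthogonal to $\cV$ is $Tv$. From $0=e_j^*\dot v=e_j^*P\dot v+e_j^*Tv$ we obtain $x^*\dot v=-e_j^*Tv/\sqrt{\ell_j}$. Hence
\[
|T^{(j)}v|^2=|Tv|^2+|e_j^*Tv|^2/\ell_j.
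\]
Sum over an orthonormal basis of $\cV\cap e_j^\perp$ and use $|Tx|^2=|Te_j|^2/\ell_j$.
\end{proof}

If $j\in G$ is drawn with probability $h\ell_j$, the expected increase in Lemma~\ref{lem:select} is at most $h\,b(T)$. This is the term that damping removes. The probabilities must not depend on $t$, so we will take for $G$ the rows on which $\ell_j(t)$ is almost constant.

\subsection{One selection for a whole curve}
Fix a Lipschitz curve $f:[0,1]\to\Gr(n,p)$. A \emph{state} is a pair $(S,D)$. Here $S$ is a set of rows that are linearly independent in a basis of $f(t)$ for every $t$, and $D$ is diagonal with entries in $(0,1]$. The \emph{residual curve} of the state is
\[
\cV(t)=\{Du: u\in f(t),\ u_S=0\}.
\]
It has dimension $q=p-|S|$. Let $E$ be its energy. We track the conditioning of the selected rows by
\[
\Gamma=n+\int_0^1\sum_{i\in S}\min\bigl\{|Du|^2: u\in f(t),\ u_S=(e_i)_S\bigr\}\,dt.
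\]

\begin{lemma}\label{lem:step}
There is an absolute constant $C_1$ with the following property. Consider a state with $q\ge1$ and $E\le\eps^3q$, where $0<\eps\le\frac14$, and put $\omega=\eps/q+1/q^2$. There are a set $G$ disjoint from $S$, a number $0<h\le(1+2\eps)/q$ and probabilities $(\pi_j)_{j\in G}$ such that every $(S\cup\{j\},Q_hD)$ with $j\in G$ is a state. The quantities $E^{(j)},\Gamma^{(j)}$ of these states satisfy
\[
\sum_{j\in G}\pi_jE^{(j)}\le(1+C_1\omega)E,\qquad
\sum_{j\in G}\pi_j\Gamma^{(j)}\le\frac{q+1}{q}(1+C_1\omega)\Gamma.
\]
\end{lemma}
\begin{proof}
\emph{Choice of the rows.} Let $V$ be a horizontal lift of $\cV$. Put $a_j(t)=|e_j^*V(t)|$ and $E_j=\int_0^1|e_j^*\dot V|^2dt$. Then $\sum_ja_j(0)^2=q$, $\sum_jE_j=E$ and $|a_j(t)-a_j(0)|\le\sqrt{E_j}$. Define
\[
G=\{j:E_j<\eps^2a_j(0)^2\},\qquad h=\Bigl(\sum_{j\in G}a_j(0)^2\Bigr)^{-1},\qquad \pi_j=h\,a_j(0)^2.
\]
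Since $\sum_{j\notin G}a_j(0)^2\le E/\eps^2\le\eps q$, we have $h\le1/((1-\eps)q)\le(1+2\eps)/q$. Rows in $S$ have $a_j=0$ and do not belong to $G$.

Let $\ell_j(t)$ be the $j$th diagonal entry of the projector onto $Q_h\cV(t)$. For $j\in G$ it equals $e^{-h}e_j^*V(V^*Q_h^2V)^{-1}V^*e_j$, so
\[
e^{-h}(1-\eps)^2a_j(0)^2\le\ell_j(t)\le(1+\eps)^2a_j(0)^2.
\]
In particular $\ell_j(t)>0$. Thus $(S\cup\{j\},Q_hD)$ is a state, with residual curve $Q_h\cV\cap e_j^\perp$. Moreover,
\begin{equation}\label{eq:ratio}
\Bigl|\frac{\pi_j}{\ell_j(t)}-h\Bigr|\le Ch(\eps+h)\le C\omega\qquad(j\in G,\ 0\le t\le1).
\end{equation}

\emph{Energy.} Apply Lemma~\ref{lem:select} to $Q_h\cV$, then \eqref{eq:ratio}, then Lemma~\ref{lem:damp}. For almost every $t$,
\[
\sum_{j\in G}\pi_j\|T^{(j)}\|_F^2\le\|T_h\|_F^2+h\,b(T_h)+C\omega\|T_h\|_F^2\le(1+C\omega)\|T\|_F^2.
\]
Integration gives the first bound.

\emph{Conditioning.} Fix $t$. For $i\in S$, let $w^i$ be the shortest vector of the form $Q_hDu$ with $u\in f(t)$ and $u_S=(e_i)_S$. It is orthogonal to $Q_h\cV(t)$. Since $\|Q_h\|_2\le1$, the number $g=\sum_i|w^i|^2$ is at most the integrand in $\Gamma$.

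For $j\in G$, let $x$ be the normalized projection of $e_j$ onto $Q_h\cV(t)$, so that $x_S=0$ and $x_j=\sqrt{\ell_j}$. The vectors
\[
w^i-\frac{w^i_j}{\sqrt{\ell_j}}\,x\quad(i\in S),\qquad \frac{(Q_hD)_{jj}}{\sqrt{\ell_j}}\,x
\]
are admissible in the minima that define $\Gamma^{(j)}$. The new integrand is therefore at most $g+(1+\sum_i|w^i_j|^2)/\ell_j$. By \eqref{eq:ratio}, its average over $j$ is at most $g+(1/q+C\omega)(n+g)$. Integrate and add $n$.
\end{proof}

Once the dimension is comparable to the energy, we can afford to lose a constant factor.

\begin{lemma}\label{lem:end}
For every Lipschitz curve $\cV$ in $\Gr(n,q)$ with $q\ge1$ and energy $E$, there is a set $J$ with $|J|\le C(q+E)$ and $\kappa_J(\cV(t))\le3\sqrt n$ for all $t$.
\end{lemma}
\begin{proof}
First let $\F=\R$. For a horizontal lift $V$, put $M=V(0)V(0)^T+\int_0^1\dot V\dot V^Tdt$. Its trace is $q+E$. For a unit vector $v\in\cV(t)$ and any $a\in\R^n$,
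\[
|a^Tv|\le|V(0)^Ta|+\int_0^1|\dot V^Ta|\,dt\le(2a^TMa)^{1/2}.
\]
Hence $v=M^{1/2}y$ with $|y|^2\le2$. Obtain $A$ from $M$ by replacing each eigenvalue $x$ with $\max\{1/n,\min\{x,1\}\}^{1/2}$. Then $\|A\|_2\le1$, $\|A\|_F^2\le q+E+1$ and $|A^{-1}v|^2\le|v|^2+|y|^2\le3$.

Take $Z$ from Lemma~\ref{lem:cnw} with $\eps=1/6$, and let $J$ be its support. Then $|Zv|^2\ge1-\frac36$ and $\|Z\|_2^2\le\|ZA\|_2^2\|A^{-1}\|_2^2\le2n$. Thus $|v_J|\ge1/(2\sqrt n)$.

For $\F=\C$, regard $\cV$ as a curve in the real $\Gr(2n,2q)$ with energy $2E$. Keep each complex row whose real or imaginary part is selected.
\end{proof}

\begin{theorem}\label{thm:curve}
There is an absolute constant $C$ such that for every curve $f$ of finite length $L$ in the real or complex Grassmannian $\Gr(n,p)$, there is a set $S$ of rows with
\[
|S|\le p+CL^2,\qquad \kappa_S(f(t))\le Cn^{3/2}p^{5/2}\quad\text{for all }t.
\]
\end{theorem}
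\begin{proof}
For $L=0$ use Lemma~\ref{lem:mv}. Otherwise parameterize $f$ on $[0,1]$ with constant speed. Set
\[
C_2=e^{3C_1},\qquad B=128C_2L^2,\qquad q_0=\lfloor B\rfloor.
\]
If $q_0\ge p$, then Lemma~\ref{lem:end} applied to $f$ proves the theorem. So assume $q_0<p$.

\emph{Step 1: Reduction to dimension $q_0$.} For $q>q_0$, let $\eps_q=\frac14(B/q)^{1/3}$ and $\omega_q=\eps_q/q+1/q^2$. Since $B<q_0+1$,
\begin{equation}\label{eq:sum}
\eps_q\le\frac14,\qquad \sum_{q>q_0}\frac{\eps_q}{q}\le1,\qquad \prod_{q>q_0}(1+C_1\omega_q)\le C_2.
\end{equation}
Assign to a state of residual dimension $q$ the potential
\[
\Phi=\frac{E}{L^2}+\frac{(q+1)\Gamma}{(p+1)n}.
\]
The initial state $(\emptyset,I)$ has $\Phi=2$. If $q>q_0$ and $\Phi\le2C_2$, then $E\le B/64=\eps_q^3q$, so Lemma~\ref{lem:step} applies. On average, the new states have potential at most $(1+C_1\omega_q)\Phi$. Move to one with the smallest potential. By induction and \eqref{eq:sum}, the bound $\Phi\le2C_2$ persists.

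We arrive at a state $(S_0,D)$ with $|S_0|=p-q_0$ and
\begin{equation}\label{eq:final}
E\le2C_2L^2,\qquad \Gamma\le\frac{4C_2np}{q_0+1},\qquad \|D^{-1}\|_2^2\le e^3p.
\end{equation}
The last bound holds because the damping parameters $h$ sum to at most $\sum_{q_0<q\le p}(1+2\eps_q)/q\le3+\log p$.

\emph{Step 2: The rows $S_0$ are uniformly independent.} Assume $U$ is a horizontal lift of $f$. Let $\sigma(t)$ be the smallest of the $|S_0|$ singular values of $U_{S_0}(t)$, and let $\sigma_0=\min_t\sigma(t)\in(0,1]$. If $D$ is replaced by $I$, the integrand in $\Gamma$ becomes $\|U_{S_0}(t)^+\|_F^2\ge\sigma(t)^{-2}$. The function $\sigma$ is $L$-Lipschitz, so
\[
\frac1{\sigma_0(2+L)}\le\int_0^{1/2}\frac{dr}{(\sigma_0+Lr)^2}\le\int_0^1\frac{dt}{\sigma(t)^2}\le e^3p\,\Gamma.
\]
As $2+L\le3(q_0+1)$, we obtain $1/\sigma_0\le Cnp^2$ from \eqref{eq:final}.

\emph{Step 3: Completion.} If $q_0=0$, then $S=S_0$ has the required properties. Otherwise, Lemma~\ref{lem:end} gives a set $J$ of at most $C(q_0+E)\le CL^2$ rows for the residual curve $\cV$. Put $S=S_0\cup J$.

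Write $u\in f(t)$ as $u=w+v$, where $w=U(t)U_{S_0}(t)^+u_{S_0}$. Then $|w|\le|u_{S_0}|/\sigma_0$ and $v_{S_0}=0$, so $Dv\in\cV(t)$. Consequently,
\[
|v|\le\|D^{-1}\|_2\,|Dv|\le3\sqrt n\,\|D^{-1}\|_2\,|v_J|\le C\sqrt{np}\,\bigl(|u_J|+|w|\bigr).
\]
Hence $|u|\le C\sqrt{np}\,|u_S|/\sigma_0\le Cn^{3/2}p^{5/2}|u_S|$.
\end{proof}

\begin{remark}
For samples $\cU_1,\dots,\cU_m$, apply the theorem to the geodesic polygon through them. Then $L=\sum_i\dist(\cU_i,\cU_{i+1})$, which stays bounded when a fixed curve is sampled more finely. The theorem also gives one set of empirical interpolation points for the whole curve: for all $t$ and all $y\in\F^n$,
\[
|y-\Psi_S(f(t))\,y_S|\le Cn^{3/2}p^{5/2}\,d(y,f(t)).
\]
\end{remark}

\subsection{Pairs of subspaces: extra rows versus conditioning}
The experiments in \cite{JZ} interpolate between two subspaces. In this case we can also describe what happens when fewer extra rows are allowed. For $U\in\F^{n\times p}$ of full rank, $|S|=p$ and $0<\eta\le1$, define the smoothed squared volume
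\begin{equation}\label{eq:w}
w_\eta(U,S)=\det(U_S^*U_S+\eta^2U_{S^c}^*U_{S^c})=\det(U^*U)\prod_{j=1}^p\bigl(c_j^2+\eta^2(1-c_j^2)\bigr),
\end{equation}
where the $c_j$ are the cosines of $(\ran U,S)$. By the Cauchy--Binet formula, $w_\eta(U,S)=\sum_{|S'|=p}\eta^{2|S'\setminus S|}|\det U_{S'}|^2$. Therefore
\begin{equation}\label{eq:wsum}
\sum_{|S|=p}w_\eta(U,S)=\det(U^*U)\sum_i\binom pi\binom{n-p}i\eta^{2i}\le e^{\eta^2pn}\det(U^*U).
\end{equation}

\begin{theorem}\label{thm:pair}
Let $\cU,\cV\in\Gr(n,p)$ have orthonormal bases $U,V$ with $\Delta=|\det U^*V|>0$. For every integer $k\ge0$, there is a set $S$ with $|S|\le p+k$ and
\[
\kappa_S(\cU)\,\kappa_S(\cV)\le11pn^3\Delta^{-1/(k+1)}.
\]
\end{theorem}
\begin{proof}
Take $\eta^2=1/(pn)$. By \eqref{eq:wsum} and Cauchy--Schwarz, $\sum_S(w_\eta(U,S)w_\eta(V,S))^{1/2}\le e$. By Cauchy--Binet, $\sum_S|\det U_S\det V_S|\ge\Delta$. Hence some $S_0$ of size $p$ has two nonzero minors and satisfies
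\[
\prod_ja_j\prod_ja_j'\le e/\Delta,\qquad a_j=\bigl(1+\eta^2(c_j^{-2}-1)\bigr)^{1/2}\ge\max\{1,\eta/c_j\},
\]
where the $c_j$ belong to $(\cU,S_0)$ and primes refer to $\cV$.

One of the products $a_{i+1}a'_{k-i+1}$, $0\le i\le k$, is at most $(e/\Delta)^{1/(k+1)}$. For this $i$, add to $S_0$ the rows that Lemma~\ref{lem:mv} provides for $\cN_i$ and $\cN'_{k-i}$. By \eqref{eq:near},
\[
\kappa_S(\cU)\le n(1+1/c_{i+1})\le2na_{i+1}/\eta,
\]
and likewise $\kappa_S(\cV)\le2na'_{k-i+1}/\eta$. Multiply these bounds and use $4e<11$.
\end{proof}

\subsection{Scattered data and several parameters}
Fix an integer $s\ge0$ and numbers $0<\rho<1$ and $M\ge1$. A \emph{patch} is a function $U$ with values in $\C^{n\times p}$, together with a set $\Omega\subset\{z\in\C^s:\|z\|_\infty\le\rho\}$ that contains $0$, such that
\begin{itemize}
\item $U$ is holomorphic near the closed unit polydisc, and $\|U(z)\|_2\le M$ on this polydisc;
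\item $\sigma_{\min}(U(z))\ge1$ for $z\in\Omega$.
\end{itemize}
For $s=0$, a patch is a single matrix. Real data are included, since complexification does not change $\kappa_S$. We measure a patch by the Cartan characteristic of value distribution theory,
\[
\chi(U)=\frac12\int_{\mathbb T^s}\log\det(U^*U)-\frac12\log\det\bigl(U(0)^*U(0)\bigr),
\]
where the torus $\mathbb T^s$ carries the normalized measure. For example, let $U=Q\binom IB$ with $Q$ constant and unitary, $B(0)=0$ and $\|B(z)\|_F\le r$. Then $\chi(U)\le r^2/2$ and one may take $M=\sqrt{1+r^2}$.

We need two inequalities, which are proved in Appendix~\ref{app}. In the first, $\mathbb E$ refers to \emph{volume sampling} from a subspace $\cU_0$ with orthonormal basis $U_0$: a set $S$ of $p$ rows has probability $\mu(S)=|\det(U_0)_S|^2$.

\begin{lemma}\label{lem:entropy}
For $U$ of full rank and $0<\eta\le1$,
\[
\lambda(\cU_0,\ran U)\log\eta^2\le\mathbb E\log\frac{w_\eta(U,S)}{\mu(S)\det(U^*U)}\le\eta^2pn.
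\]
\end{lemma}

Let $H(z)=\sum_\gamma H_\gamma z^\gamma$ be a matrix function that is holomorphic near the closed polydisc. It acts on square summable sequences $(y_\alpha)_{\alpha\in\mathbb N_0^s}$ by $(\widehat Hy)_\alpha=\sum_\gamma H_\gamma y_{\alpha+\gamma}$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
|\widehat Hy|^2\le\int_{\mathbb T^s}\Bigl|H(z)\sum_\alpha y_\alpha z^{-\alpha}\Bigr|^2.
\end{equation}
Sequences supported in the cube $\{0,\dots,N-1\}^s$ are mapped to sequences of the same kind. Let $\widehat H_N$ be the resulting finite block triangular matrix.

\begin{lemma}\label{lem:szego}
If $H(0)$ has full column rank, then
\[
\log\det\bigl(H(0)^*H(0)\bigr)\le N^{-s}\log\det\bigl(\widehat H_N^*\widehat H_N\bigr)\le\int_{\mathbb T^s}\log\det(H^*H).
\]
\end{lemma}

In particular, a patch has $\chi\ge0$ and has full rank almost everywhere on $\mathbb T^s$.

\begin{proposition}\label{prop:patch}
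Let $(U_i,\Omega_i)$, $1\le i\le m$, be patches and let $\cU_0\in\Gr(n,p)$. Put $\chi=\sum_i\chi(U_i)$ and $\Lambda=\sum_i\lambda(\cU_0,\ran U_i(0))$. For $0<\eps\le1$ and $R>1$, let
\[
\beta=(1-\rho^2)^{-s/2},\qquad K=R\sqrt{2mpn/\eps},
\]
and let $N\ge1$ be an integer with $4n\beta KM\sqrt s\,\rho^N\le1$. Then there is a set $S$ with
\[
|S|\le p+N^s\,\frac{\chi+\eps/2+\Lambda\log K}{\log R}
\]
and $\kappa_S(\ran U_i(z))\le4n\beta K$ for all $i$ and all $z\in\Omega_i$.
\end{proposition}
\begin{proof}
Put $\eta^2=\eps/(mpn)$ and $\tau=1/K$, so that $\eta^2/(2\tau^2)=R^2$. Draw $S_0$ by volume sampling from $\cU_0$. Consider one patch $U$. Let $\widehat S$ consist of the $N^s$ copies of $S_0$ among the rows of $\widehat U_N$, and let $k$ be the number of cosines of $(\ran\widehat U_N,\widehat S)$ that are at most $\tau$. Comparing factors in \eqref{eq:w} gives
\[
R^{2k}\le w_\eta(\widehat U_N,\widehat S)\big/w_\tau(\widehat U_N,\widehat S).
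\]
Apply Lemma~\ref{lem:szego} to $U$ with the rows outside $S_0$ multiplied by $\eta$, and then by $\tau$. This yields
\[
2k\log R\le N^s\Bigl(\int_{\mathbb T^s}\log w_\eta(U(z),S_0)-\log w_\tau(U(0),S_0)\Bigr).
\]
By Lemma~\ref{lem:entropy}, the expectation of the bracket is at most $2\chi(U)+\eps/m+2\lambda(\cU_0,\ran U(0))\log K$. We can therefore fix $S_0$ so that the numbers $k$ of all patches sum to at most $N^s(\chi+\eps/2+\Lambda\log K)/\log R$.

For each patch, \eqref{eq:near} provides a space $\widehat\cN$ of dimension $k$ such that $d(v,\widehat\cN)\le K|v_{\widehat S}|$ for $v\in\ran\widehat U_N$. Let $\cN\subset\C^n$ be spanned by the components with index $\alpha=0$ of the vectors in all these spaces. Form $S$ by adding to $S_0$ the rows that Lemma~\ref{lem:mv} provides for $\cN$. It has the stated size.

Let $u=U(z)x$ be a unit vector with $z\in\Omega$, so that $|x|\le1$. The operator $\widehat U$ has norm at most $M$ and maps $(z^\alpha x)_\alpha$ to $(z^\alpha u)_\alpha$. The part of $(z^\alpha x)_\alpha$ outside the cube has norm at most $\sqrt s\,\rho^N\beta$. So the restriction of $(z^\alpha u)_\alpha$ to the cube lies within $\delta=1/(4nK)$ of some $v\in\ran\widehat U_N$. Taking the component $\alpha=0$ gives
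\[
d(u,\cN)\le\delta+K\bigl(\beta|u_{S_0}|+\delta\bigr)\le K\beta|u_S|+\frac1{2n}.
\]
By Lemma~\ref{lem:mv}, $1\le n(1+K\beta)|u_S|+\frac12$, which proves the bound on $\kappa_S$.
\end{proof}

\begin{theorem}\label{thm:multi}
\begin{enumerate}
\item[(a)] Let $\cU_0,\dots,\cU_m\in\Gr(n,p)$, $\Lambda=\sum_{i=1}^m\lambda(\cU_0,\cU_i)$ and $0<\delta\le1$. There is a set $S$ with
\[
|S|\le p+(1+\delta)\Lambda+\delta,\qquad \max_{1\le i\le m}\kappa_S(\cU_i)\le4n(2mpn/\delta)^{(1+1/\delta)/2}.
\]
In particular, some set of at most $p+\lfloor\Lambda\rfloor$ rows has $\kappa_S(\cU_i)<\infty$ for $1\le i\le m$.
\item[(b)] For every patch $(U,\Omega)$ in $s\ge1$ variables, there is a set $S$ with
\[
|S|\le p+C_{s,\rho}\,(\chi(U)+1)\log^{s-1}(nM),\qquad \sup_{z\in\Omega}\kappa_S(\ran U(z))\le C_{s,\rho}\,n^3M.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Proposition~\ref{prop:patch} to orthonormal bases with $s=0$, $\eps=\delta$ and $R=(2mpn/\delta)^{1/(2\delta)}\ge2$. Then $\chi=0$ and $\log K=(1+\delta)\log R$. The last claim follows by taking $\delta$ small.

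For (b), use $m=\eps=1$, $\cU_0=\ran U(0)$ and $R=nM$. Then $\Lambda=0$, and one can take $N\le C_{s,\rho}\log(nM)$.
\end{proof}

\begin{remark}
For the best center $\cU_0$ in (a), $\Lambda$ is the sum of the squared singular values beyond the $p$th of the matrix $(U_1,\dots,U_m)$ of orthonormal bases. It can be read off from a proper orthogonal decomposition of the data.
\end{remark}

\section{Examples and sharpness}\label{sec:ex}

\subsection{Rows that cannot be omitted}
All examples in this subsection are real.

\emph{Curves.} Let $k\le\min\{p,n-p\}$ and take two coordinate subspaces that differ in $k$ basis vectors. They are joined by a geodesic with $L^2=k\pi^2/4$. Every $S$ for which $\kappa_S$ is finite at both ends has at least $p+k=p+4L^2/\pi^2$ rows. So the order $L^2$ in Theorem~\ref{thm:curve} is optimal.

\emph{Scattered data.} In $\R^m$ with $m\ge2$, let $u_0=(1,\dots,1)^T$ and $u_i=u_0-e_i$. Let $\cU_i\subset(\R^m)^p$ be the direct sum of $p$ copies of the line through $u_i$. Then $\lambda(\cU_0,\cU_i)=p/m$, so $\Lambda=p$. Each of the $p$ blocks needs two rows, since every single row vanishes on one of the lines. Thus $p+\Lambda$ rows are needed, and the constant $1$ in Theorem~\ref{thm:multi}(a) is optimal.

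The same data show that a Lipschitz bound does not suffice for $s\ge3$ parameters. Place $m$ disjoint balls of radius $c\,m^{-1/s}$ in $[0,1]^s$. Let $f=\cU_0$ outside the balls, and let $f$ move radially along a geodesic to $\cU_i$ at the center of the $i$th ball. The Lipschitz constant is of order $\sqrt p\,m^{1/s-1/2}$, which tends to $0$ as $m\to\infty$. Yet $2p$ rows are needed.

\emph{Analytic families.} Here the constants depend on $s$ and $\rho$. Take $D\ge2$ equispaced nodes in $[-\rho,\rho]$, and let $u(z)$ be $D^{s/2}$ times the vector of the $D^s$ tensor product Lagrange polynomials. These sum to $1$, so $|u(z)|\ge1$, and $|u(z)|\le e^{CD}$ on the unit polydisc. Let $U$ be the direct sum of $p\le e^D$ copies of $u$, and let $\Omega=[-\rho,\rho]^s$. Then $\chi(U)\le CpD$ and $\log(nM)\le CD$.

At each node, $u$ is a multiple of a different coordinate vector, so all $pD^s$ rows are needed. This matches the order in Theorem~\ref{thm:multi}(b).

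\subsection{Exponential ill-conditioning at small angles}
The exponent in Theorem~\ref{thm:pair} is sharp over $\R$. Take $k+1$ copies of the pair of lines through $(1,\delta)$ and $(\delta,1)$, and let $\delta\to0$. With at most $p+k$ rows, some block receives at most one row. The product of the condition numbers is then at least $2\Delta^{-1/(k+1)}$.

These lines are almost orthogonal. Over $\C$, the same exponent occurs for subspaces that are close in every direction. The construction is modeled on flux insertion in the lowest Landau level \cite{Lau}.

\begin{proposition}\label{prop:landau}
Let $\theta>0$ and $0<\delta<1$. For all sufficiently large $r$ and all $k\ge0$, there are subspaces $\cU,\cV\subset\C^n$ of dimension $p=(k+1)r$, with $n\le2(k+1)r^2$ and all principal angles at most $\theta$, such that every $S$ with $|S|\le p+k$ satisfies
\[
\kappa_S(\cU)\,\kappa_S(\cV)\ge\Delta^{-(1-\delta)/(k+1)}\ge e^{cr}.
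\]
Here $\Delta$ is as in Theorem~\ref{thm:pair}, and $c>0$ depends only on $\theta$ and $\delta$.
\end{proposition}
\begin{proof}
It suffices to treat $k=0$. Indeed, in a direct sum of $k+1$ copies, $\Delta$ is raised to the power $k+1$ and some block receives at most $r$ rows.

Fix $\alpha>0$ with $\arccos e^{-\alpha}<\theta$. Put $R=\lceil r^{2/3}\rceil$ and $\zeta=e^{2\pi i/r}$. Index the rows by the points $z=e^{\alpha x}\zeta^l$, where $-R\le x\le r+R$ and $0\le l<r$ are integers. Let $\cU$ and $\cV$ be spanned by
\[
u_j=e^{-\alpha(x-j)^2/2}\zeta^{jl}\quad\text{and}\quad v_j=e^{-\alpha(x-j-2)^2/2}\zeta^{jl},\qquad 0\le j<r,
\]
respectively. Vectors with different indices $j$ are orthogonal. With $Z_j=\sum_xe^{-\alpha(x-j)^2}$, the principal angles satisfy $\cos\theta_j=e^{-\alpha}Z_{j+1}/\sqrt{Z_jZ_{j+2}}$. This tends to $e^{-\alpha}$ uniformly in $j$ as $r\to\infty$, so $\Delta=e^{-\alpha r+o(r)}$.

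Let $|S|=r$. If $S$ has no row with $x\le R$, or none with $x\ge r-R$, then $u_0$ or $u_{r-1}$ shows that $\kappa_S(\cU)\ge r^{-1/2}e^{\alpha R^2/2}$. This is more than required for large $r$. Otherwise, points $a,b\in S$ of smallest and largest modulus satisfy $|b/a|\ge e^{\alpha(r-2R)}$.

With $w(z)=e^{-\alpha x^2/2}$, we have
\[
\cU=\{w(z)g(z):\deg g<r\},\qquad \cV=\{w(z)|z|^2g(z):\deg g<r\}.
\]
Let $g(z)=\prod_{y\in S\setminus\{a,b\}}(z-y)$, and put
\[
u=w(z)(z-a)g(z)\in\cU,\qquad v=w(z)|z|^2(z-b)g(z)\in\cV.
\]
Each of these vectors is nonzero at only one point of $S$, and
\[
|u_S|\le2|b|\,w(b)|g(b)|,\qquad |v_S|\le2|b||a|^2w(a)|g(a)|.
\]
For a polynomial $F$ of degree less than $r$, Cauchy--Schwarz and the discrete Parseval identity give $|yF'(y)|\le r(\sum_l|F(y\zeta^l)|^2)^{1/2}$. Use this for $F=(z-a)g$ at $y=a$ and for $F=(z-b)g$ at $y=b$:
\[
|u|\ge|a|\,w(a)|g(a)|/r,\qquad |v|\ge|b|^3w(b)|g(b)|/r.
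\]
Hence $\kappa_S(\cU)\kappa_S(\cV)\ge|b/a|/(4r^2)\ge e^{\alpha r-o(r)}$, which proves the claim.
\end{proof}

\section{Summary and outlook}\label{sec:sum}
The sub-block search extends from one subspace to a whole curve once a few extra rows are admitted. For length $L$, order $L^2$ extra rows give polynomial conditioning in all dimensions, and this order is necessary. Scattered data and analytic families obey additive bounds of the same kind. Over $\C$, a small largest principal angle is no substitute for a small Riemannian distance.

The results are worst-case guarantees, and we have not tested the selections numerically. Theorem~\ref{thm:curve} improves on multiplicative oversampling when $L^2$ is small compared with $p$. We have not optimized its constant or the powers of $n$ and $p$.

Two questions remain. One is whether $p+CL^2$ rows can achieve the conditioning $C\sqrt{np}$ known for a single subspace. The other is whether the exponent in Theorem~\ref{thm:pair} is sharp for real subspaces with small angles.

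\appendix
\section{Two determinant inequalities}\label{app}

The lower bound in Lemma~\ref{lem:entropy} is an instance of the monotonicity of quantum relative entropy \cite{Lin}, and Lemma~\ref{lem:szego} is an inequality of Szeg\H{o} type. We give direct proofs.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
By \eqref{eq:w} we may assume $U^*U=I$. The upper bound follows from Jensen's inequality and \eqref{eq:wsum}.

For the lower bound, let $A=UU^*+\eta^2(I-UU^*)$, and let $\Sigma$ be the matrix of all $p\times p$ minors of $A$. It is positive definite, and $\Sigma_{SS}=w_\eta(U,S)$. Let $\psi_S=\det(U_0)_S$. By Cauchy--Binet, $\psi^*\Sigma^t\psi=\det(U_0^*A^tU_0)$. Differentiating at $t=0$ gives
\[
\psi^*(\log\Sigma)\psi=\tr\bigl(U_0^*(\log A)U_0\bigr)=\lambda(\cU_0,\ran U)\log\eta^2.
\]
For every positive probability vector $\nu$ and every vector $y$,
\[
y^*\Sigma y\le\Bigl(\sum_S|y_S|\sqrt{\Sigma_{SS}}\Bigr)^2\le\sum_S|y_S|^2\,\Sigma_{SS}/\nu_S.
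\]
Thus $\Sigma\preceq\diag(\Sigma_{SS}/\nu_S)$. The logarithm is operator monotone, so $\psi^*(\log\Sigma)\psi\le\sum_S\mu(S)\log(\Sigma_{SS}/\nu_S)$. Let $\nu\to\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:szego}]
The volume spanned by the columns of $\left(\begin{smallmatrix}A&B\\0&D\end{smallmatrix}\right)$ is at least the product of the volumes of $A$ and $D$. Indeed, orthogonalizing the second block column against the first leaves $D$ unchanged.

Let $v_N$ denote the middle term in the lemma. Partition the cube of side $kN$ into $k^s$ cubes of side $N$, ordered lexicographically. Then $\widehat H_{kN}$ is block triangular with diagonal blocks $\widehat H_N$, so $v_N\le v_{kN}$. In particular $v_1\le v_N$, which is the first inequality.

It remains to bound $\limsup_Nv_N$. Use the discrete Fourier basis $y_\alpha=N^{-s/2}\zeta^\alpha x$, where $\zeta$ runs over the $s$-tuples of $N$th roots of unity. By \eqref{eq:parseval}, the diagonal block of $\widehat H_N^*\widehat H_N$ belonging to $\zeta$ is bounded above by the Fej\'er mean of $H^*H$ at $\zeta$. For fixed $\eps>0$ and large $N$, this mean is at most $H(\zeta)^*H(\zeta)+\eps I$ for all $\zeta$. Fischer's determinant inequality gives
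\[
v_N\le N^{-s}\sum_\zeta\log\det\bigl(H(\zeta)^*H(\zeta)+\eps I\bigr).
\]
Let $N\to\infty$ and then $\eps\to0$.
\end{proof}

\end{document}
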